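\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CI}{\mathcal{C}_n}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\as}{\operatorname{as}}
\newcommand{\err}{\operatorname{err}}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{exa}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Distribution-free confidence intervals for the quadratic covariation of an asynchronously observed process with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct confidence intervals for the entire quadratic (co)variation, jumps included, which need no rate of convergence, no limit law and no variance estimator. The unobservable error of realized variance, or of the Hayashi--Yoshida estimator, is ranked among finitely many observable statistics in which each return is multiplied by a wrong partner. For $n$ equidistant observations the coverage error is at most $Cn^{-1/11}$, with one constant for all L\'evy processes, and the length adapts to the size of the actual error. An analogous bound holds for asynchronous schemes made of congruent blocks. Under asynchronous Poisson sampling the intervals are valid uniformly over all symmetric L\'evy processes. They remain asymptotically exact under stochastic volatility, both with a Brownian part and in the locally stable pure-jump case.\\[.2cm]
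{\it Keywords}: asynchronous observations, co-jumps, L\'evy processes, quadratic covariation, uniform inference
\end{abstract}

\section{Introduction}\label{sec:1}

Confidence intervals for the quadratic variation of a semimartingale are usually obtained in three steps. One finds the rate of convergence of realized variance, identifies the limit law, and estimates its parameters. In the presence of jumps, the first two steps are due to Jacod and Protter (1998) and Jacod (2008), and the third to Veraart (2010). Bibinger and Vetter (2015) obtained the limit law for irregular observation times and for the estimator of Hayashi and Yoshida (2005). The third step can be replaced by resampling, as in Gon\c{c}alves and Meddahi (2009) and Hounyo (2017), or by the observed asymptotic variance of Mykland and Zhang (2017).

These methods rest on a mixed normal limit, which is produced by the Brownian part. Without that part the picture is much more varied. The rate depends on the activity of the small jumps and on their symmetry, logarithms appear, and the limit is no longer mixed normal; see Jacod (2004) and Diop, Jacod and Todorov (2013). Heiny and Podolskij (2021) treat multivariate integrals with respect to a symmetric stable process and propose subsampling in the L\'evy case. For a general L\'evy process there need not be any limit law. A user must therefore decide which regime the data come from, although at a given frequency they may be close to none of them. To our knowledge, no interval is known to be valid across these regimes, even for equidistant observations of one L\'evy process.

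We show that all three steps can be dispensed with. Divide the returns into groups of $40$ and let each group play a round-robin tournament. For each of the $39$ rounds, multiply every return by its opponent, add the products, and subtract the sum from realized variance. The range of these $39$ numbers covers the quadratic variation with probability at least $95\%$, up to an error which tends to zero \emph{uniformly over all L\'evy processes}. There is no condition on moments, drift, symmetry or jump activity, and the triplet may depend on the sample size in any way. We then carry the construction over to asynchronous observations, where whole blocks of returns play against each other, and to stochastic volatility.

Several ingredients are borrowed. The final rank argument is that of randomization tests under approximate symmetry (Canay, Romano and Shaikh, 2017). Rate-free intervals spanned by several estimators go back to Hartigan (1969); see also Kuchibhotla, Balakrishnan and Wasserman (2024). Their subsamples estimate a common parameter, whereas here every subsample has its own random quadratic variation. For continuous semimartingales, Barndorff-Nielsen et al.\ (2008) derived the joint limit of the realized variance error and the realized autocovariances. Our proof separates a nearly Gaussian part from rare large terms, as in the uniform limit theorem of Kolmogorov (1956). It uses the concentration bounds of Esseen (1968) and the decoupling of quadratic forms (see e.g.\ Costello, Tao and Vu, 2006). Lemma~\ref{lem:pert}(ii) is in the spirit of the noise stability theorem of Peres (2004).

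Section~\ref{sec:2} presents the method for equidistant observations of one process. Section~\ref{sec:3} contains the uniform results for asynchronous schemes, including Poisson sampling. Section~\ref{sec:4} deals with stochastic volatility. All proofs are in the Appendix.

\section{The baseline case: one process at equidistant times}\label{sec:2}

Fix an even integer $m\ge4$ and an integer $1\le q<m/2$, and set $\alpha=2q/m$. Let $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{m-1}$ be permutations of $\{1,\dots,m\}$ such that
\begin{equation}\label{eq:rr}
\pi_g\circ\pi_g=\mathrm{id},\qquad\text{and for all $a,a'$ there is exactly one $g$ with }\pi_g(a)=a'.
\end{equation}
For example, for $g\ge1$ let $\pi_g$ exchange $g$ and $m$ and map every other $a$ to $2g-a$ modulo $m-1$.

Suppose that $X$ is observed at the times $i/n$, $0\le i\le n$, where $n=mN$. Let $\Delta_{j,a}X$ be the $a$-th increment in the $j$-th group of $m$ successive increments. The target is $Q=[X,X]_1$, and its estimator is $\widehat Q_n=\sum_{j,a}(\Delta_{j,a}X)^2$. Define
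\begin{equation}\label{eq:Tbase}
T_0=\widehat Q_n-Q,\qquad T_g=\sum_{j=1}^N\sum_{a=1}^m\Delta_{j,a}X\,\Delta_{j,\pi_g(a)}X,\quad g=1,\dots,m-1.
\end{equation}
Only $T_0$ is unobservable. With $T_{(1)}\le\dots\le T_{(m-1)}$ the ordered values of $T_1,\dots,T_{m-1}$, our interval is
\begin{equation}\label{eq:CI}
\CI=\big[\widehat Q_n-T_{(m-q)},\ \widehat Q_n-T_{(q)}\big].
\end{equation}
Ties can occur, for instance if $X$ is integer valued. We therefore measure the coverage error by the smallest number $\err_n(X)\ge0$ such that
\[
\PP(Q\in\operatorname{int}\CI)-\err_n(X)\ \le\ 1-\alpha\ \le\ \PP(Q\in\CI)+\err_n(X).
\]
If it is small, then $\CI$ is nearly valid, and it can be conservative only through its end points.

\begin{theo}\label{theo1}
There is a constant $C$, depending only on $m$, such that $\err_n(X)\le Cn^{-1/11}$ for every $n=mN$ and every L\'evy process $X$.
\end{theo}

The reason is that $T=(T_0,\dots,T_{m-1})$ is nearly exchangeable. By It\^o's formula, $T_0$ collects the products of two \emph{different} movements of $X$ within one observation interval. Such products are of three kinds. A product of two large jumps in the same group enters exactly one $T_g$, and this $g$ is uniformly distributed. A large jump is also multiplied by the small movements in the interval of its opponent, and these are i.i.d.\ over $g=0,\dots,m-1$. Finally, the products of small movements give uncorrelated contributions of equal variance. The proof has to disentangle the three kinds without knowing their scales.

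\begin{exa}
For Brownian motion, $\sqrt n\,T$ converges to a vector of i.i.d.\ normal variables. With $m=40$ and $q=1$, the limiting mean length of $\CI$ is about $4.3$ standard deviations, against $3.92$ for the Gaussian interval with known variance. For a symmetric $\beta$-stable process with $\beta<2$, the error $T_0$ is of order $(\log n/n)^{1/\beta}$ and asymptotically stable. For a Poisson process of intensity $\sqrt n$, the variable $T_0/2$ is asymptotically Poisson with mean $1/2$. Theorem~\ref{theo1} covers these cases and everything between them.\qed
\end{exa}

\begin{rem}
It is essential that the target is the entire quadratic variation. Let $W$ be a Brownian motion and $\Pi$ an independent Poisson process. The process $W(\Pi_{\lambda t}/\lambda)$ has integrated variance zero. For fixed $n$, its observations converge in total variation to those of $W$ as $\lambda\to\infty$. Hence an interval for the integrated variance which has level $1-\alpha$ for all L\'evy processes must contain zero with probability at least $1-\alpha$ when $X=W$.\qed
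\end{rem}

\section{Uniform inference for asynchronous sampling schemes}\label{sec:3}

Now let $X=(X^{(1)},X^{(2)})$ and $Q=[X^{(1)},X^{(2)}]_1$. Each component is observed at its own finitely many times, called ticks, which include $0$ and $1$. The ticks are deterministic, or independent of $X$ and conditioned upon. We write $I$ and $J$ for the half-open intervals between successive ticks of $X^{(1)}$ and $X^{(2)}$, and $\Delta_I$ for the increment over $I$. The Hayashi--Yoshida estimator is
\[
\widehat Q_n=\sum_{I\cap J\neq\emptyset}\Delta_IX^{(1)}\,\Delta_JX^{(2)}.
\]
Realized variance is the case of equal components and equal ticks.

\subsection{Construction of the interval and notation}

A \emph{block} is a time interval $(u,u']$, and the observation intervals contained in it are called \emph{inner}. Its \emph{pattern} is the ordered list of the ticks in $[u,u']$, where we only record whether a tick belongs to $X^{(1)}$, to $X^{(2)}$ or to both. A \emph{group} consists of $m$ blocks $B_{j,1},\dots,B_{j,m}$ with the same length and pattern. A \emph{grouping} is a family of $N$ groups whose blocks are all disjoint.

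Every inner interval $I$ of $B_{j,1}$ has a counterpart $I^a$ in $B_{j,a}$. We set $T_0=\widehat Q_n-Q$ and
\begin{equation}\label{eq:Tgen}
T_g=\sum_{j=1}^N\ \sum_{\substack{I,J\subset B_{j,1}\\ I\cap J\ne\emptyset}}\ \sum_{a=1}^m\Delta_{I^a}X^{(1)}\,\Delta_{J^{\pi_g(a)}}X^{(2)},\qquad g=1,\dots,m-1.
\end{equation}
So $T_g$ is a Hayashi--Yoshida sum which takes $X^{(1)}$ from one block and $X^{(2)}$ from its opponent. The interval $\CI$ and its error $\err_n(X)$ are defined as before.

Bibinger and Vetter (2015) showed that the contribution of a co-jump to $T_0$ is governed by five random lengths, which describe two overlapping interpolation intervals around it. The statistics \eqref{eq:Tgen} reproduce this geometry. Since $\pi_g$ is an involution, both components of the co-jump meet the same opponent, so the overlap is preserved.

\subsection{Congruent blocks}

A grouping is \emph{exact} if its blocks cover $(0,1]$, both components are observed at their end points, and the sampling schemes within the blocks of a group are translates of each other. The following main result contains Theorem~\ref{theo1}.

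\begin{theo}\label{theo2}
Consider an exact grouping with $N$ groups. Suppose that, for some $h>0$ and $\ell\ge1$, every block has length at most $\ell h$ and contains an observation interval of length at least $h$. Then every two-dimensional L\'evy process satisfies
\[
\err_n(X)\le C\,\ell\,N^{-1/11},
\]
where $C$ depends only on $m$.
\end{theo}

Uniform validity costs nothing in terms of rates. Whatever the size of the fluctuations of $\widehat Q_n-Q$ may be, the length $|\CI|$ is at most of that order.

\begin{prop}\label{prop:length}
For every exact grouping, every L\'evy process, and all $x\in\R$ and $r\ge0$,
\[
\PP\big(|\CI|>8mr\big)\le4m^3\,\PP\big(|\widehat Q_n-Q-x|>r\big).
\]
\end{prop}

\begin{exa}\label{ex:per}
Suppose that a fixed sampling scheme, with common ticks at its ends, is repeated in $n=mN$ periods of length $1/n$. Examples are mixed frequencies, such as two ticks of $X^{(1)}$ for every three of $X^{(2)}$, and the alternating scheme of Bibinger and Vetter (2015). Groups of $m$ successive periods give $\err_n(X)\le Cn^{-1/11}$.\qed
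\end{exa}

\begin{exa}
In the model of Lo and MacKinlay (1990), $X^{(l)}$ is observed at $i/n$ with a fixed probability $p_l>0$, independently over $i$ and $l$. Let $m$ divide $n$ and cut $[0,1]$ at the common ticks. With probability tending to one, the pieces have $O(\log n)$ steps and a positive fraction of them have one step.

Group congruent pieces of at least two steps as far as possible. There are finitely many shapes of each length, so the leftover pieces have $o_P(n)$ steps in total. Complete each of them to a group by gluing one-step pieces into $m-1$ blocks of its length, and ignore the interior ticks of these groups. Such a rearrangement changes neither $Q$ nor the law of a L\'evy process. The number of unused one-step pieces is a multiple of $m$, and we group them as well. For the modified scheme, Theorem~\ref{theo2} gives $\sup_X\err_n(X)=O_P(n^{-1/11}\log n)$.\qed
\end{exa}

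\subsection{General schemes and Poisson sampling}

In general no two blocks are congruent. By the pigeonhole principle, however, most blocks have nearly congruent neighbours. This needs only the following bounds, and no convergence of the sampling scheme.

\begin{ass}\label{ass:scheme}
At stage $n$ there are at most $C_0n$ ticks, and $\sum_I|I|^3+\sum_J|J|^3\le C_0n^{-2}$. For random ticks this holds with probability tending to one.
\end{ass}

Put $k=\lceil(\log n)^{1/3}\rceil$ and cut $[0,1]$ into blocks of length $k/n$, omitting an incomplete last one. Discard a block if it has more than $k^2$ ticks, or if it has no inner intervals with $|I\cap J|\ge1/(nk^2)$. The \emph{signature} of a block is its pattern together with the positions of its ticks within the block, rounded up to multiples of $1/(nk^3)$. In each window of $\lfloor\sqrt n\rfloor$ successive blocks, form as many groups of undiscarded blocks with equal signature as possible. We call this the \emph{matched grouping}. The estimator $\widehat Q_n$ still uses all observations.

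\begin{theo}\label{theo3}
Let the ticks in $(0,1)$ be generated by two independent Poisson processes with intensities $n\lambda_1$ and $n\lambda_2$, and use the matched grouping. Then $\sup_X\err_n(X)\to0$ in probability, where the supremum runs over all symmetric two-dimensional L\'evy processes.
\end{theo}

Here symmetry means that $X$ and $-X$ have the same law. We assume it because a drift cancels exactly only between congruent blocks.

\section{Asymptotics under stochastic volatility}\label{sec:4}

The blocks of a group are close to each other in time. It is therefore enough that $X$ behaves locally like a L\'evy process.

\begin{ass}\label{ass:X}
One of the following holds, with a continuous adapted matrix process $\sigma$ whose two rows never vanish.
\begin{itemize}
\item[(A)] For a Brownian motion $W$ and a Poisson random measure $\mu$ with compensator $ds\,\lambda(dz)$,
\[
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\int_{\R^2}\delta(s,z)\,\big(\mu(ds,dz)-ds\,\lambda(dz)\big),
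\]
where $b$ and $s\mapsto\delta(s,\cdot)\in L^2(\lambda)$ are continuous and adapted. We set $\beta=2$ and $r_n=n^{-1/2}$.
\item[(B)] $X_t=X_0+\int_0^t\sigma_s\,dL_s$ for a symmetric $d$-dimensional L\'evy process $L$. As $v\to0$, the law of $v^{-1}L_{v^\beta}$ converges to a stable law of index $\beta\in(0,2)$ which is not concentrated on a hyperplane. We set $r_n=(\log n/n)^{1/\beta}$.
\end{itemize}
\end{ass}

The driving processes are understood relative to the underlying filtration. Case (A) contains the model of Bibinger and Vetter (2015) with non-vanishing volatilities. Leverage is allowed in both cases.

\begin{theo}\label{theo4}
Suppose that Assumptions~\ref{ass:scheme} and~\ref{ass:X} hold. Use the matched grouping, or the grouping of Section~\ref{sec:2} or of Example~\ref{ex:per}. Then
\[
\PP(Q\in\CI)\longrightarrow1-\alpha,
\]
and both $|\CI|/r_n$ and $r_n/|\CI|$ are bounded in probability.
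\end{theo}

The interval uses neither $\beta$ nor the knowledge of which case holds.

\begin{rem}
The results have limits. We do not claim that the exponent $1/11$ is sharp, and the constants are not meant for numerical use. The matched grouping is an asymptotic construction and would need very large samples. Theorem~\ref{theo3} leaves open whether uniform inference under Poisson sampling is possible without symmetry. Theorem~\ref{theo4} is not uniform, and it covers neither jumps in volatility, nor endogenous ticks, nor microstructure noise.\qed
\end{rem}

\section*{Appendix}
\appendix

\section{Preliminaries and some notation}\label{appA}

Positive constants $C,c$ may change from line to line. They depend only on $m$, except in Lemma~\ref{lem:design} and Appendices~\ref{appC} and~\ref{appD}, where they may also depend on $C_0$, $\lambda_1$ and $\lambda_2$. We put $\chi(x)=x^2\wedge1$, so that $\chi(xy)\ge\chi(x)\chi(y)$. The concentration function of $Z$ is $\QQ(Z,r)=\sup_x\PP(|Z-x|\le r)$. A tilde denotes the difference of two independent copies. For $U\in\R^m$ we write $U_{gg'}=U_g-U_{g'}$.

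\subsection*{Double integrals}

For semimartingales $U,V$ set $T(1_{I\times J};U,V)=\Delta_IU\Delta_JV-\Delta_{I\cap J}[U,V]$, and extend this linearly to step functions $e$. Integration by parts gives
\[
T(e;U,V)=\int_0^1\!\int_0^{t-}e(s,t)\,dU_s\,dV_t+\int_0^1\!\int_0^{s-}e(s,t)\,dV_t\,dU_s.
\]
Our step functions take values in $\{0,\pm1\}$, and $|e|$ is the area of the support. We identify sets with their indicators and write $T(e;X)=T(e;X^{(1)},X^{(2)})$.

Then $T_g=T(K_g;X)$ for all $g\ge0$. Here $K_0$ is the union of the rectangles $I\times J$ with $I\cap J\ne\emptyset$, and for $g\geq1$ the set $K_g$ is the union of the rectangles in \eqref{eq:Tgen}.

Let $H_j$ be the union of the rectangles $I\times J\subset B_{j,1}\times B_{j,1}$ with $I\cap J\ne\emptyset$. Let $\bar K_g$ be the union, over $j$ and $a$, of its translates in $B_{j,a}\times B_{j,\pi_g(a)}$, and put $T(\bar K;X)=(T(\bar K_g;X))_{g}$. For an exact grouping, $\bar K_g=K_g$. The lengths of the horizontal and vertical sections of $\bar K_g$ do not depend on $g$. Therefore:
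\begin{equation}\label{eq:drift}
\text{adding a constant drift on a group adds the same amount to all coordinates of }T(\bar K;X).
\end{equation}

\begin{lem}\label{lem:tail}
(i) Let $U,V$ be square-integrable It\^o semimartingales for which the squared drift plus the rate of the predictable quadratic variation is bounded by $u^2$ and $v^2$, respectively. Then $\E[T(e;U,V)^2]\le Cu^2v^2|e|$.

(ii) Let $L$ be a symmetric L\'evy process with L\'evy measure $\nu$, bounded jumps and no Gaussian part. Let $U,V$ be integrals of predictable processes bounded by one with respect to $L^{(i)},L^{(j)}$. Then
\[
\PP(|T(e;U,V)|>r)\le C|e|\iint\chi(z_iz'_j/r)\,\nu(dz)\nu(dz').
\]
\end{lem}

\begin{proof}
For (i), apply $\E(\int_0^1\phi\,dV)^2\le2v^2\,\E\int_0^1\phi_t^2dt$ and its analogue for $U$.

For (ii) we may assume that $\nu$ is finite, since the general case follows by an $L^2$ approximation of $L$. Then $T(e;U,V)$ is a weighted sum of products of two different jumps. The expected number of products exceeding $r$ in modulus is at most $|e|\,(\nu\otimes\nu)(|z_iz_j'|>r)$. The function $z_iz'_j1_{\{|z_iz'_j|\le r\}}$ is odd in $z$ and in $z'$. Hence the other products form two iterated integrals with respect to the compensated jump measure. Apply the It\^o isometry twice, and then Chebyshev's inequality.
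\end{proof}

\subsection*{Approximate exchangeability}

The signs of the differences $x_{gg'}$, with values in $\{-1,0,1\}$, divide $\R^m$ into finitely many convex \emph{cells} $D$. For random vectors define
\[
d(U,V)=\sup_{D,\ x\in\R^m}\big|\PP(U\in D+x)-\PP(V\in D+x)\big|,\qquad\as(U)=\max_\tau d(U,\tau U),
\]
where $\tau$ runs over the permutations of the coordinates. Both quantities ignore a random amount added to all coordinates. By the triangle inequality and conditioning,
\begin{equation}\label{eq:as}
\as(U)\le\as(V)+2d(U,V),\qquad\as(U)\le\E[\as(U\,|\,\mathcal G)],\qquad\as(U+V)\le\as(U)+\as(V),
\end{equation}
the last for independent $U$ and $V$.

In any vector of $\R^m$, at least $m-2q$ coordinates have at least $q$ others weakly below and at least $q$ others weakly above them. At most $m-2q$ coordinates have this property strictly. For $T_0$ these two properties mean $Q\in\CI$ and $Q\in\operatorname{int}\CI$. Averaging over the coordinates gives
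\begin{equation}\label{eq:cover}
\err_n(X)\le C\as(T).
\end{equation}

\begin{lem}\label{lem:pert}
Let $U$ and $R$ be random vectors, not necessarily independent.

(i) For any $r\ge0$, which may depend on the pair $g,g'$,
\[
d(U+R,U)\le\sum_{g<g'}\Big(\PP(|R_{gg'}|>r)+1_{\{r>0\}}\QQ(U_{gg'},r)\Big).
\]

(ii) Suppose that for each pair there is a continuous nonincreasing function $\Psi$ on $(0,\infty)$, vanishing at infinity, with $\QQ(U_{gg'},r)\le C\Psi(r)^{-1/2}$ and $\PP(|R_{gg'}|>r)\le\theta\Psi(r)$. Then $d(U+R,U)\le C\theta^{1/3}$.
\end{lem}

\begin{proof}
Adding $R_{gg'}$ changes the sign of $U_{gg'}-x_{gg'}$ only if $R_{gg'}\ne0$ and $|U_{gg'}-x_{gg'}|\le|R_{gg'}|$. This proves (i). For (ii), choose $r$ with $\Psi(r)=\theta^{-2/3}$. If there is none, then $\PP(R_{gg'}\ne0)\le\theta^{1/3}$ and we take $r=0$.
\end{proof}

\subsection*{Concentration functions}

For a Gaussian variance $\Sigma$ and a L\'evy measure $\nu$ on $\R$, put
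\[
\rho(u)=\Sigma u^2+\int\chi(ux)\,\nu(dx),\qquad\psi(u)=\tfrac12\Sigma u^2+\int(1-\cos ux)\,\nu(dx).
\]

\begin{lem}\label{lem:conc}
(i) If $|\E e^{iuZ}|\le e^{-\psi(u)}$ for all $u$, then $\QQ(Z,r)\le C\rho(1/r)^{-1/2}$.

(ii) A L\'evy process $Z$ with these characteristics satisfies $\E\chi(u\widetilde Z_t)\ge c\,(1\wedge t\rho(u))$.

(iii) If $(x,y)$ and $(x',y')$ are i.i.d.\ with $\E\chi(x)\ge p$ and $\E\chi(y)\ge p$, then $\E\chi(xy'+x'y)\ge p^2/64$.
\end{lem}

\begin{proof}
(i) This is the argument of Esseen (1968). Take $r=1$. His inequality states that $\QQ(Z,1)\le C\int_{-1}^1|\E e^{iuZ}|\,du$. The ratio $\psi(u)/\rho(1)$ is the mean of $(1-\cos ux)/\chi(x)$, read as $u^2/2$ at $x=0$, under a probability measure in $x$. Now use Jensen's inequality and the bound
\[
\int_{-1}^1\exp\{-\rho(1)(1-\cos ux)/\chi(x)\}\,du\le C\rho(1)^{-1/2},
\]
which holds uniformly in $x$.

(ii) By scaling and monotonicity, assume $u=1$ and $t\rho(1)\le1$. On $[0,1]$ we have $\psi\le2\rho(1)$, and $\int_0^1\psi\ge\rho(1)/7$. Thus $2\E\chi(\widetilde Z_t)\ge\int_0^1(1-e^{-2t\psi(u)})\,du\ge ct\rho(1)$.

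(iii) Suppose that $\E[\chi(x);|x|\ge2|y|]$ and $\E[\chi(y');|y'|\ge2|x'|]$ are both at least $p/2$. On the intersection of the two events, $|xy'+x'y|\ge\frac34|xy'|$, and the claim follows. Otherwise we may assume by symmetry that $\E[\chi(x);|x|<2|y|]\ge p/2$. One of the two sets $\{|x|<2|y|,\ \pm xy\ge0\}$ then contributes at least $p/4$ to $\E\chi(x)$, and hence at least $p/16$ to $\E\chi(y)$. If both vectors lie in this set, then $|xy'+x'y|\ge|xy'|$.
\end{proof}

Let $\iota\in\{0,1\}$. We say that $e$ has $M$ \emph{free pairs} of type $\iota$ and size $h$ if there are disjoint intervals $P_1,P_1',\dots,P_M,P_M'$ of length $h$ such that
\[
e=1\text{ on }P_i\times P_i',\qquad e=\iota\text{ on }P_i'\times P_i,\qquad e=0\text{ on }P_i\times P_j'\text{ and }P_j'\times P_i\quad(i\ne j).
\]

\begin{lem}\label{lem:dec}
In this situation, let $X$ be a stochastically continuous semimartingale with independent increments, and put
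$\zeta_i=\Delta_{P_i}\widetilde X^{(1)}\Delta_{P'_i}\widetilde X^{(2)}+\iota\,\Delta_{P'_i}\widetilde X^{(1)}\Delta_{P_i}\widetilde X^{(2)}$. Then
\[
\QQ(T(e;X),r)\le C\Big(\sum_i\E\chi(\zeta_i/r)\Big)^{-1/2}.
\]
\end{lem}

\begin{proof}
Let $\omega$ and $\omega'$ be the increments of $X$ on $\bigcup P_i$ and $\bigcup P_i'$, and condition on all other increments. Then $T(e;X)=B(\omega,\omega')+f(\omega)+f'(\omega')$, where $B$ is bilinear and $B(\widetilde\omega,\widetilde\omega')=\sum_i\zeta_i$. Two applications of the Cauchy--Schwarz inequality remove $f$ and $f'$ and give
\[
|\E e^{iuT(e;X)}|^4\le\E e^{iuB(\widetilde\omega,\widetilde\omega')}=\prod_i\E\cos u\zeta_i.
\]
Each factor is nonnegative, being a mixture of characteristic functions of symmetrized variables. So the product is at most $\exp\{-\sum_i\E(1-\cos u\zeta_i)\}$, and Lemma~\ref{lem:conc}(i) applies.
\end{proof}

\subsection*{The matched grouping}

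\begin{lem}\label{lem:design}
Under Assumption~\ref{ass:scheme}, the matched grouping has the following properties for large $n$.
\begin{itemize}
\item[(i)] Its blocks cover a set of measure $1-O(1/k)$.
\item[(ii)] $|K_0\cap(S\times(0,1])|\le(3x|S|+C/x)/n$ for all measurable $S\subset(0,1]$ and $x>0$.
\item[(iii)] $|K_g-\bar K_g|\le Ck^{-1/3}/n$ and $|K_g|\le C/n$ for all $g$.
\item[(iv)] For $g\ne g'$, the function $\bar K_g-\bar K_{g'}$ has at least $cn$ free pairs of type $1$ and size $c/n$, each within one group.
\end{itemize}
\end{lem}

\begin{proof}
Call an observation interval \emph{long} if its length exceeds $x/n$. Long intervals have total length at most $C_0/x^2$.

(i) Blocks with more than $k^2$ ticks have total length $O(1/k)$. In any other discarded block, the intersections of inner intervals cover at most $1/n$. The rest is covered by at most four observation intervals, so one of them covers an eighth of the block. Such blocks have total length $O(k^{-2})$. There are at most $(3k^4+4)^{k^2}=n^{o(1)}$ signatures, so only $n^{o(1)}$ further blocks remain unused in each window.

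(ii) The intervals which meet $I$ and are not longer than $I$ cover at most $3|I|$, and likewise for $J$. Hence the rectangles of $K_0$ with a long side have area at most $3C_0/(nx)$. The union of the other rectangles has sections of length at most $3x/n$.

(iii) Each block contributes at most $k^2$ inner rectangles, and their edges are displaced by at most $1/(nk^3)$ in $\bar K_g$. This accounts for an area of at most $4/(nk)$. For $g=0$ we must add the rectangles which are not inner to a used block. If such a rectangle has no long side, then it lies in $S\times(0,1]$, where $S$ consists of the unused times and the times within $2x/n$ of a block boundary. Take $x=k^{1/3}$ in the proof of (ii). The second bound follows from (ii), since all $\bar K_g$ have the same area.

(iv) Consider the intersections $I\cap J$ of length at least $2c/n$, where $I$ and $J$ are inner to some $B_{j,1}$ and not long. For fixed large $x$ and small $c$, they cover a set of measure at least $1/(2m)$. So there are at least $n/(2mx)$ of them. A fixed fraction can be chosen at mutual distances greater than $2x/n$. In each chosen intersection take two disjoint intervals of length $c/n$, and translate the second one into $B_{j,\pi_g(1)}$. By \eqref{eq:rr} these are free pairs.
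\end{proof}

For the groupings of Section~\ref{sec:2} and Example~\ref{ex:per}, these properties are immediate, with one free pair per group.

\section{Proof of Theorem~\ref{theo2} and Proposition~\ref{prop:length}}\label{appB}

If an observation interval $I$ lies in the block $B_{j,1}$ of an exact grouping, then $I\times I\subset H_j$. In view of \eqref{eq:cover}, Theorems~\ref{theo1} and~\ref{theo2} therefore follow from the next statement.

\begin{prop}\label{prop:main}
Consider any grouping with $N$ groups whose blocks have length at most $\ell h$. Suppose that each $H_j$ contains a square $P\times P$ of side $h$. Then $\as(T(\bar K;X))\le C\ell N^{-1/11}$ for every L\'evy process $X$.
\end{prop}

\begin{proof}
Rescale time so that $h=1$, write $T=T(\bar K;X)$, and put
\[
\epsilon=N^{-3/11},\qquad\Lambda=\epsilon\sqrt N,\qquad\text{so that}\quad\epsilon^{1/3}=\Lambda^{-2/5}=N^{-1/11}.
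\]
We may assume $4m\ell\epsilon\le1$, since the claim is trivial otherwise.

\medskip\noindent\emph{Step 1: normalization.} Let $\rho_l$ be the function $\rho$ of $X^{(l)}$. Multiplying a component by a positive constant does not change $\as(T)$. If $\sup\rho_l>\epsilon$, we arrange that $\rho_l(1)=\epsilon$ and call a jump of $X$ \emph{large} if $|\Delta X^{(l)}|>1$. Otherwise $X^{(l)}$ is a compound Poisson process with drift and rate at most $\epsilon$, and we call every jump with $\Delta X^{(l)}\ne0$ large. Altogether, large jumps arrive at rate at most $2\epsilon$.

Let $Y$ be the sum of the large jumps. By \eqref{eq:drift} we may assume that $X=M+Y$, where $M$ is a L\'evy martingale independent of $Y$. Its components have jumps bounded by one, variances $s_l^2\le\epsilon$ per unit time, and covariance $s_{12}$. Write
\[
T=A+S,\qquad A=T(\bar K;M),
\]
and let $A_j,S_j$ be the contributions of group $j$. The pairs $(A_j,S_j)$ are independent. The number $\kappa_j$ of large jumps in group $j$ is Poisson with mean at most $2m\ell\epsilon\le1/2$.

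\medskip\noindent\emph{Step 2: terms with a large jump.} We show that
\begin{equation}\label{eq:S}
\as(S)\le C(\ell\epsilon)^{1/3}.
\end{equation}
Given $\kappa_j$, the large jumps of group $j$, listed in random order, are i.i.d. Each has a uniform block label $a$, independent of its position $s$ in the block and of its size $(x,y)$. Identify all blocks of the group with $B_{j,1}$, and let $M^a$ be the part of $M$ in block $a$. Then $S_j$ is a sum of \emph{elementary vectors} of two kinds. Each jump contributes the vector with coordinates
\begin{equation}\label{eq:star}
x\int H_j(s,t)\,dM^{\pi_g(a),(2)}_t+y\int H_j(t,s)\,dM_t^{\pi_g(a),(1)}.
\end{equation}
Each unordered pair of jumps contributes the vector with coordinates
\[
1_{\{\pi_g(a)=a'\}}\big(xy'H_j(s,s')+x'yH_j(s',s)\big).
\]
By \eqref{eq:rr}, the first vector has i.i.d.\ coordinates given the jump. The second is a multiple of an independent, uniformly chosen unit vector. So every elementary vector is exchangeable given $\kappa_j$, with a law that does not depend on $\kappa_j$.

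Let $S_j^\sharp$ be the vector of the first kind if $\kappa_j=1$, the vector of the second kind if $\kappa_j=2$, and zero otherwise. Then $S^\sharp=\sum_jS_j^\sharp$ is exchangeable. Fix $g\ne g'$. Let $p_j(r)$ and $p'_j(r)$ denote $\E\chi(\xi_{gg'}/r)$ for an elementary vector $\xi$ of the first and the second kind, and set
\[
\Psi(r)=\sum_j\big(\PP(\kappa_j=1)\,p_j(r)+\PP(\kappa_j=2)\,p'_j(r)\big).
\]
The variable $(S_j^\sharp)_{gg'}$ is symmetric and vanishes with probability at least $1/2$. Its characteristic function $\phi_j$ thus satisfies $0\le\phi_j\le e^{-(1-\phi_j)}$. Lemma~\ref{lem:conc}(i) gives $\QQ(S^\sharp_{gg'},r)\le C\Psi(r)^{-1/2}$.

The remainder $R=S-S^\sharp$ contains vectors of the first kind only from groups with $\kappa_j\ge2$, and of the second kind only from groups with $\kappa_j\ge3$. Replace each of their differences $\xi_{gg'}$ by $\xi_{gg'}1_{\{|\xi_{gg'}|\le r\}}$, which is centred given $\kappa_j$ by symmetry. Use a union bound for the truncation. For the truncated sum use Chebyshev's inequality, independence between groups and the Cauchy--Schwarz inequality within groups. This yields
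\[
\PP(|R_{gg'}|>r)\le C\sum_j\big(\E[\kappa_j^2;\kappa_j\ge2]\,p_j(r)+\E[\kappa_j^4;\kappa_j\ge3]\,p'_j(r)\big)\le C\ell\epsilon\,\Psi(r).
\]
Now \eqref{eq:S} follows from Lemma~\ref{lem:pert}(ii).

If $\sup\rho_l\le\epsilon$ for some $l$, then $A=0$ and we are done. From now on $\rho_1(1)=\rho_2(1)=\epsilon$.

\medskip\noindent\emph{Step 3: concentration.} In each group take the first half of $P$ in block $1$ and the second half, translated, in block $\pi_g(1)$. These are $N$ free pairs of type $1$ for $\bar K_g-\bar K_{g'}$. Parts (ii) and (iii) of Lemma~\ref{lem:conc} give $\E\chi(\zeta_j)\ge c\epsilon^2$. Lemma~\ref{lem:dec} yields $\QQ(T_{gg'},1)\le C/\Lambda$, and hence
\begin{equation}\label{eq:anti}
\QQ(T_{gg'},r)\le Cr/\Lambda\qquad(r\ge1).
\end{equation}

\medskip\noindent\emph{Step 4: products of small movements.} The vectors $A_j$ are centred. By the It\^o isometry,
\[
\E[A_{j,g}A_{j,g'}]=s_1^2s_2^2\iint\bar K_g(s,t)\bar K_{g'}(s,t)\,ds\,dt+s_{12}^2\iint\bar K_g(s,t)\bar K_{g'}(t,s)\,ds\,dt,
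\]
with integrals over group $j$. By \eqref{eq:rr} this equals $v_j1_{\{g=g'\}}$ for a number $v_j$ with
\[
ms_1^2s_2^2|H_j|\le v_j\le2m\ell^2\epsilon^2.
\]
Kunita's moment inequality bounds $\E(\int\phi\,dM^{(l)})^4$ by a constant times $s_l^4\,\E(\int\phi_t^2dt)^2+s_l^2\int\E\phi_t^4\,dt$, because the jumps are bounded by one. For $\phi$ supported on one group this is at most $Cs_l^2\int\E\phi_t^4\,dt$, as $m\ell s_l^2\le1$. Applying the bound twice gives $\E|A_j|^4\le Cv_j$, and therefore $\E|A_j|^3\le Cv_j$. Put $v=\sum_jv_j\le2m\ell^2\Lambda^2$.

If $v\le\Lambda^{4/5}$, use \eqref{eq:anti} and Lemma~\ref{lem:pert}(i) with $r=\Lambda^{3/5}$. This gives $d(S,T)\le C\Lambda^{-2/5}$, and \eqref{eq:S} completes the proof.

If $v>\Lambda^{4/5}$, form $A^*$ from $A$ by replacing $A_j$ with an independent copy whenever $\kappa_j\ge1$. Then $A^*$ has the law of $A$ and is independent of $S$. Moreover,
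\[
\E|A-A^*|^2\le C\ell\epsilon v\le C\ell^3\epsilon\Lambda^2.
\]
Lemma~\ref{lem:pert}(i) with $r=\ell\epsilon^{1/3}\Lambda\ge1$ gives $d(A^*+S,T)\le C\ell\epsilon^{1/3}$.

We now use the Berry--Esseen theorem of Bentkus (2005). For independent centred vectors whose covariances add up to the identity, the law of the sum and the standard normal law differ on convex sets by at most $C$ times the sum of the third absolute moments. Applied to $A/\sqrt v$, it shows that $\as(A^*)\le Cv^{-1/2}\le C\Lambda^{-2/5}$. Together with \eqref{eq:as} and \eqref{eq:S}, this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
For paths $U,V$ on a block of group $j$, put
\[
\mathcal B_j(U,V)=\sum\big(\Delta_IU^{(1)}\Delta_JV^{(2)}+\Delta_IV^{(1)}\Delta_JU^{(2)}\big),
\]
where the sum runs over the overlapping pairs of the block. For $g\ge1$, $T_g$ is the sum of $\mathcal B_j(X^{j,a},X^{j,a'})$ over $j$ and over the edges $\{a,a'\}$ of the perfect matching $\pi_g$.

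Two perfect matchings differ by at most $m/2$ switches of the form $\{a,b\},\{a',b'\}\to\{a,b'\},\{a',b\}$. A switch changes the statistic by $\pm\sum_j\mathcal B_j(X^{j,a}-X^{j,a'},X^{j,b}-X^{j,b'})$. Write each path as the sum of two independent L\'evy processes with half the triplet. The change becomes a sum of four variables, each distributed as $\pm Z$, where
\[
Z=\sum_j\mathcal B_j(U_j-U_j',V_j-V_j')
\]
with independent halves $U_j,U_j',V_j,V_j'$.

Let $T_0(U,V)$ be the estimation error for the path whose increments are those of $U_j+V_j$ on $B_{j,1}$ and those of an independent copy of $X$ elsewhere. It has the law of $T_0$. Independent L\'evy processes have zero quadratic covariation, so
\[
Z=T_0(U,V)-T_0(U',V)-T_0(U,V')+T_0(U',V').
\]
Union bounds give $\PP(|T_{gg'}|>8mr)\le8m\,\PP(|T_0-x|>r)$ for $g,g'\ge1$. There are at most $m^2/2$ such pairs.
\end{proof}

\section{Proof of Theorem~\ref{theo3}}\label{appC}

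\noindent\emph{Step 1: the sampling scheme.} Assumption~\ref{ass:scheme} holds by the law of large numbers. We need two more properties.

Cut time into slots of length $1/n$. A \emph{run} consists of ten successive slots with contents
\[
1,\ 2,\ 1,\ \emptyset,\ 2,\ 1,\ \emptyset,\ 1,\ 2,\ 1,
\]
where $l$ stands for a single tick, belonging to $X^{(l)}$. For $s$ in the first and $t$ in the second empty slot, we have $(s,t)\in K_0$ and $(t,s)\notin K_0$. Also, $K_0$ links $s$ only to times within the run.

With probability tending to one, the used blocks contain $cn$ disjoint runs, by the law of large numbers and Lemma~\ref{lem:design}(i). Blocks with the same signature have the same runs. For each run in $B_{j,1}$, take the first empty slot there and the second one in $B_{j,\pi_g(1)}$. This shows that
\begin{equation}\label{eq:free0}
K_g-K_{g'}\text{ has at least $cn$ free pairs of type $0$ and size $1/n$}\qquad(g\ne g').
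\end{equation}

Next, let $E_g(s)=\{t:(s,t)\in K_g\}$ and $F_g(s)=\{t:(t,s)\in K_g\}$. Call $s$ \emph{good} if the intervals $E_0(s)$ and $F_0(s)$ lie in a used block and their distinct end points are at least $1/(nk)$ apart. For fixed $s$, these intervals have length $O_P(1/n)$, and the last condition holds with probability tending to one. By Lemma~\ref{lem:design}(i), the measure of the good times tends to one in probability.

We may thus fix a deterministic sequence of schemes with all these properties. Fix also $\Lambda\ge1$, and let $n\ge\Lambda$. Below, the constants do not depend on $\Lambda$ or $X$, and $o(1)$ is uniform in $X$.

\medskip\noindent\emph{Step 2: choice of a scale.} Normalize $X=M+Y$ as in Step 1 of Appendix~\ref{appB}, now in the original time scale and with $\Lambda$ in place of $\epsilon$. By symmetry there is no drift to remove. The expected number of large jumps is at most $2\Lambda$. We claim that there is $r\ge0$ such that, for all $e$ and $g\ne g'$,
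\begin{equation}\label{eq:scale}
\PP(|T(e;M)|>r/2)\le C\Lambda n|e|,\qquad1_{\{r>0\}}\QQ(T_{gg'},r)\le C\Lambda^{-1/2}.
\end{equation}
If a component of $M$ vanishes, take $r=0$. Otherwise $\rho_1(1)=\rho_2(1)=\Lambda$. Let $\rho_1^M\le\rho_1$ be the function $\rho$ of $M^{(1)}$, and let $\Sigma_2,\nu_2^M$ be the characteristics of $M^{(2)}$. Put
\[
\Phi(r)=\Sigma_2s_1^2/r^2+\int\rho_1^M(y/r)\,\nu_2^M(dy).
\]
Split $M$ into its Gaussian part and its jump part. Lemma~\ref{lem:tail} then gives $\PP(|T(e;M)|>r/2)\le C|e|\Phi(r)$.

The function $\max\{\Phi(r)/\Lambda,\rho_1(1/r),\rho_2(1/r)\}$ is continuous and nonincreasing, and it vanishes at infinity. If it never reaches $n$, then \eqref{eq:scale} holds with $r=0$. Otherwise choose $r$ where it equals $n$. The first bound in \eqref{eq:scale} follows. By \eqref{eq:free0} and Lemma~\ref{lem:dec}, the second follows once we show
\begin{equation}\label{eq:prod}
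\E\chi(\xi\xi'/r)\ge c\Lambda/n,
\end{equation}
where $\xi$ and $\xi'$ are independent and distributed as $\widetilde X^{(1)}_{1/n}$ and $\widetilde X^{(2)}_{1/n}$.

We use Lemma~\ref{lem:conc}(ii) repeatedly. If $\rho_2(1/r)=n$, then $\E\chi(\xi\xi'/r)\ge\E\chi(\xi)\,\E\chi(\xi'/r)\ge c\Lambda/n$. The case $\rho_1(1/r)=n$ is symmetric. In the remaining case $\Phi(r)=\Lambda n$. Put $\xi^*=|\xi|\wedge1$. Since $\rho_2(\xi^*/r)\le n$,
\[
\E\chi(\xi\xi'/r)\ge\frac cn\,\E\rho_2(\xi^*/r)\ge\frac cn\Big(\frac{\Sigma_2}{r^2}\,\E\chi(\xi)+\int\E\chi(\xi^*y/r)\,\nu_2^M(dy)\Big).
\]
Here $\E\chi(\xi)\ge c\Lambda/n\ge cs_1^2/n$. Write $u=|y|/r\le1/r$. For $u\ge1$ we have $\E\chi(u\xi^*)=\E\chi(u\xi)\ge c\rho_1(u)/n$, because $\rho_1(u)\le n$. For $u<1$ we have $\E\chi(u\xi^*)=u^2\E\chi(\xi)\ge c\rho_1^M(u)/n$. The right-hand side is therefore at least $c\Phi(r)/n^2$, which proves \eqref{eq:prod}.

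\medskip\noindent\emph{Step 3: separating the large jumps.} With probability $1-o(1)$, there are at most $N/2$ large jumps, and they occur at good times in different groups. On this event $T(K_g;Y)=0$ for all $g$.

Let $\bar K^Y$ be $\bar K$ without the groups that contain a large jump. By Lemma~\ref{lem:design}(iii),
\[
n\,\E|K_g-\bar K_g^Y|\le Ck^{-1/3}+C\Lambda k^2/n=o(1).
\]
Apply the first bound of \eqref{eq:scale} given $Y$, and then Lemma~\ref{lem:pert}(i). We obtain
\[
d\big(T,\ T(\bar K^Y;M)+S\big)\le C\Lambda^{-1/2}+o(1),\qquad S_g=\sum\big(x\,\Delta_{E_g(s)}M^{(2)}+y\,\Delta_{F_g(s)}M^{(1)}\big),
\]
where the sum runs over the times $s$ and sizes $(x,y)$ of the large jumps.

Condition on $Y$ in the above event. The two summands are then independent. Proposition~\ref{prop:main} with $\ell=k^3$ shows that $\as(T(\bar K^Y;M)\,|\,Y)=o(1)$.

\medskip\noindent\emph{Step 4: the intervals around a large jump.} Consider the three sets
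\[
E_g(s)\cap F_g(s),\qquad E_g(s)\setminus F_g(s),\qquad F_g(s)\setminus E_g(s).
\]
Each is either empty for all $g$, or has length at least $1/(nk)$ for $g=0$. Its length varies with $g$ by at most $4/(nk^3)$. Trim each set to its smallest length over $g$, and let $S^\sharp$ be the resulting version of $S$. Different values of $g$ use different blocks, so $S^\sharp$ has i.i.d.\ coordinates.

Both $S^\sharp_{gg'}$ and $(S-S^\sharp)_{gg'}$ are symmetric and infinitely divisible. The function $\rho$ of the second is at most $Ck^{-2}$ times that of the first. A symmetric infinitely divisible variable satisfies $\PP(|Z|>r)\le\rho(1/r)$, as one sees by removing the jumps larger than $r$. Lemmas~\ref{lem:conc}(i) and~\ref{lem:pert}(ii) give $\as(S\,|\,Y)\le Ck^{-2/3}$.

By \eqref{eq:as}, $\limsup_n\sup_X\as(T)\le C\Lambda^{-1/2}$. Let $\Lambda\to\infty$ and use \eqref{eq:cover}.\qed

\section{Proof of Theorem~\ref{theo4}}\label{appD}

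It suffices to treat deterministic ticks. Let $\theta_t$ be the coefficient $(b_t,\sigma_t,\delta(t,\cdot))$ in case (A), and $\sigma_t$ in case (B). It is a continuous adapted process in a separable Banach space. By localization we assume that $\|\theta_t\|\le\Gamma$, that the rows of $\sigma_t$ have norm at least $1/\Gamma$, and in case (B) that the jumps of $L$ are bounded. Constants may now also depend on $\Gamma$ and on the law of $L$.

\medskip\noindent\emph{Step 1: a continuity estimate.} Let $U,V$ be components of processes of the same form as $X$, with predictable coefficients bounded by $u$ and $v$. For fixed $\eta>0$,
\begin{equation}\label{eq:cont}
\limsup_n\PP(|T(e_n;U,V)|>\eta r_n)\le C(uv/\eta)^\beta\limsup_nn|e_n|.
\end{equation}
In case (A) this is Lemma~\ref{lem:tail}(i). In case (B) we have $\nu(|z|>x)\le Cx^{-\beta}$. The double integral in Lemma~\ref{lem:tail}(ii) is thus at most $Cr^{-\beta}\log(1/r)$ for small $r$, which gives \eqref{eq:cont}. In particular $T/r_n$ is tight, and $T=T(\bar K;X)+o_P(r_n)$.

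Let $f$ be a bounded Lipschitz function of the differences of the coordinates, $\tau$ a permutation, and $g\ne g'$. We prove
\begin{align}
\E\big[1_A\big(f(T/r_n)-f(\tau T/r_n)\big)\big]&\longrightarrow0,\label{eq:goal1}\\
\limsup_n\PP(A,\ |T_{gg'}|\le\eta r_n)&\le C\eta^{\beta/2}\,\PP(A)\label{eq:goal2}
\end{align}
for $A=\Omega$. Every limit law of $T/r_n$ is then free of ties and exchangeable up to a common shift. This implies the theorem.

\medskip\noindent\emph{Step 2: freezing the coefficients.} Given $\varepsilon>0$, choose a predictable process $\theta'$ with $\PP(\sup_t\|\theta_t-\theta'_t\|>\varepsilon)\le\varepsilon$. We can take it constant on the intervals of a deterministic partition, with finitely many values, all satisfying the same bounds as $\theta$. By \eqref{eq:cont} and bilinearity, replacing $\theta$ with $\theta'$ changes $T/r_n$ by a term which vanishes in probability as $n\to\infty$ and then $\varepsilon\to0$.

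On each of finitely many events $A$, the process $\theta'$ coincides with a deterministic step function. It is therefore enough to prove \eqref{eq:goal1} and \eqref{eq:goal2} for deterministic step coefficients and \emph{arbitrary} $A$, with $C$ independent of the step function.

Now $T$ is a function of $(W,\mu)$, where in case (B) we set $W=0$ and let $\mu$ be the jump measure of $L$. By martingale convergence we may replace $1_A$ with $\PP(A\,|\,\mathcal G)$. Here $\mathcal G$ is generated by the values of $W$ on a finite refinement of the partition, and by the atoms of $\mu$ in $[0,1]\times E$ for a set $E$ of finite intensity. In case (B) we take $E=\{|z|>\varepsilon'\}$.

Delete the groups that do not lie in one interval of the refined partition. The diameters of the groups tend to zero, so the deleted groups cover a time $o(1)$. By Lemma~\ref{lem:design} and \eqref{eq:cont}, they contribute $o_P(r_n)$. By \eqref{eq:drift}, the differences of the remaining vector depend on $W$ only through its bridges over the partition intervals. These are independent of $\mathcal G$. So we need only condition on the finitely many atoms. Let $M$ be $X$ without the corresponding jumps. It is a L\'evy process on each partition interval.

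\medskip\noindent\emph{Step 3: proof of \eqref{eq:goal1}.} With probability tending to one, no group contains two of the atoms. A group with one atom contributes the exchangeable vector \eqref{eq:star} and a double integral of $M$ over an area $O(k^2/n^2)$. The latter is $o_P(r_n)$.

The groups without an atom are independent of these. Their total contribution $T'$ satisfies $\as(T')\to0$, by Proposition~\ref{prop:main} on each partition interval and by \eqref{eq:as}. The translates of the cell $\{x_0<\dots<x_{m-1}\}$ are the open orthants in the successive differences. Hence $d$ controls weak convergence of the differences. Since $T'/r_n$ is tight, \eqref{eq:goal1} follows.

\medskip\noindent\emph{Step 4: proof of \eqref{eq:goal2}.} The groups without an atom retain $cn$ of the free pairs from Lemma~\ref{lem:design}(iv), of size $h=c/n$. Adding an independent variable does not increase $\QQ$. By Lemma~\ref{lem:dec} applied to $M$, it suffices to show that
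\begin{equation}\label{eq:last}
\liminf_nn\,\E\chi\big(\zeta/(\eta r_n)\big)\ge c\eta^{-\beta}
\end{equation}
for each of the finitely many frozen coefficients.

In case (A), the jumps of $\widetilde M$ over a time $h$ are $o_P(\sqrt h)$. Thus $\zeta/h$ converges in law to $G_1G_2'+G_1'G_2$, with independent $G,G'\sim N(0,2\sigma\sigma^\top)$. This limit has second moment at least $8\Gamma^{-4}$. Since $n\chi(\zeta/(\eta r_n))=(n\zeta/\eta)^2\wedge n$, Fatou's lemma gives \eqref{eq:last}.

In case (B), $\zeta=B_\sigma(Z,Z')$, where
\[
B_\sigma(z,z')=(\sigma z)_1(\sigma z')_2+(\sigma z')_1(\sigma z)_2,
\]
and $Z,Z'$ are independent symmetrized increments over a time $h$ of $L$ without its jumps in $E$. The form $B_\sigma$ is nonzero. The support of the L\'evy measure $\nu_0$ of the stable limit is a cone that spans $\R^d$. Hence there are open balls $O,O'$ of positive $\nu_0$-measure, bounded away from zero, such that $|B_\sigma|>1$ on $O\times O'$ and the sets $2^{-i}O$ are disjoint. By compactness, finitely many such pairs serve all admissible $\sigma$.

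Let $a\to0$ and $ha^{-\beta}\to0$. The sum of $\lfloor a^\beta/h\rfloor$ independent copies of $Z/a$ converges to the symmetric stable law with L\'evy measure $2\nu_0$. The convergence criterion for triangular arrays then gives, eventually,
\[
\PP(Z\in aO)\ge ha^{-\beta}\nu_0(O),
\]
and likewise for $O'$. With $r=\eta r_n$, this holds uniformly for $a\in[r^{2/3},r^{1/3}]$. Summing over the numbers $a=2^{-i}$ in this range, we find
\[
\PP(|\zeta|>r)\ge\sum_a\PP(Z\in aO)\,\PP\big(Z'\in(r/a)O'\big)\ge ch^2r^{-\beta}\log(1/r)\ge c\eta^{-\beta}/n.
\]
This proves \eqref{eq:last} and the theorem.\qed

\begin{thebibliography}{99}\small
\bibitem{bhls} Barndorff-Nielsen, O.\,E., Hansen, P.\,R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} 76, 1481--1536.
\bibitem{ben} Bentkus, V. (2005). A Lyapunov-type bound in $\R^d$. \emph{Theory Probab. Appl.} 49, 311--323.
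\bibitem{bv} Bibinger, M. and Vetter, M. (2015). Estimating the quadratic covariation of an asynchronously observed semimartingale with jumps. \emph{Ann. Inst. Statist. Math.} 67, 707--743. arXiv:1305.3068.
\bibitem{crs} Canay, I.\,A., Romano, J.\,P. and Shaikh, A.\,M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\bibitem{ctv} Costello, K.\,P., Tao, T. and Vu, V. (2006). Random symmetric matrices are almost surely nonsingular. \emph{Duke Math. J.} 135, 395--413.
\bibitem{djt} Diop, A., Jacod, J. and Todorov, V. (2013). Central limit theorems for approximate quadratic variations of pure jump It\^o semimartingales. \emph{Stochastic Process. Appl.} 123, 839--886.
\bibitem{ess} Esseen, C.\,G. (1968). On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\bibitem{gm} Gon\c{c}alves, S. and Meddahi, N. (2009). Bootstrapping realized volatility. \emph{Econometrica} 77, 283--306.
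\bibitem{har} Hartigan, J.\,A. (1969). Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.} 64, 1303--1317.
\bibitem{hy} Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli} 11, 359--379.
\bibitem{hp} Heiny, J. and Podolskij, M. (2021). On estimation of quadratic variation for multivariate pure jump semimartingales. \emph{Stochastic Process. Appl.} 138, 234--254.
\bibitem{hou} Hounyo, U. (2017). Bootstrapping integrated covariance matrix estimators in noisy jump-diffusion models with non-synchronous trading. \emph{J. Econometrics} 197, 130--152.
\bibitem{j04} Jacod, J. (2004). The Euler scheme for L\'evy driven stochastic differential equations: limit theorems. \emph{Ann. Probab.} 32, 1830--1872.
\bibitem{j08} Jacod, J. (2008). Asymptotic properties of realized power variations and related functionals of semimartingales. \emph{Stochastic Process. Appl.} 118, 517--559.
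\bibitem{jp} Jacod, J. and Protter, P. (1998). Asymptotic error distributions for the Euler method for stochastic differential equations. \emph{Ann. Probab.} 26, 267--307.
\bibitem{kol} Kolmogorov, A.\,N. (1956). Two uniform limit theorems for sums of independent random variables. \emph{Theory Probab. Appl.} 1, 384--394.
\bibitem{kbw} Kuchibhotla, A.\,K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. B} 86, 586--622.
\bibitem{lm} Lo, A.\,W. and MacKinlay, A.\,C. (1990). An econometric analysis of nonsynchronous trading. \emph{J. Econometrics} 45, 181--211.
\bibitem{mz} Mykland, P.\,A. and Zhang, L. (2017). Assessment of uncertainty in high frequency data: the observed asymptotic variance. \emph{Econometrica} 85, 197--231.
\bibitem{per} Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.
\bibitem{ver} Veraart, A.\,E.\,D. (2010). Inference for the jump part of quadratic variation of It\^o semimartingales. \emph{Econometric Theory} 26, 331--368.
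\end{thebibliography}

\end{document}
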